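\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\def\a{\alpha}
\def\t{\tau}
\def\p{\psi}
\def\f{\varphi}
\def\e{\epsilon}
\def\R{\mathbb R}
\def\LD{{^CD_{0+}^{\a,\p}}}
\def\LI{{I_{0+}^{\a,\p}}}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Fractional variational problems with infinite horizon:\\ a test on the kernel and two critical orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weakly minimal curves, in the sense of Brock, for infinite horizon problems with a Caputo derivative of order $\a\in(0,1)$ with respect to a kernel $\p$, where $\p(0)=0$. For Lagrangians whose gradient grows at most polynomially in time near the optimal curve, an Euler--Lagrange equation and the Weierstrass and Legendre conditions are proved to be necessary whenever
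$$\int_1^\infty\left(\frac1{\p(t)}-\frac1{\p(\infty)}\right)^{1/2}\frac{dt}{t}<\infty.$$
This test is exact among kernels with $t\p'=O(\p^2)$, which include the concave ones. If the integral diverges for such a kernel, as it does for the Hadamard kernel, then any admissible curve can be made the unique minimizer by changing the Lagrangian only in the distant future. For $\p(t)=t$ and autonomous, uniformly convex $C^2$ Lagrangians with bounded Hessian, we also decide existence for every order and initial state. Apart from one trivial case, a weakly minimal curve exists exactly for $\a\geq1/2$ if the momentum at the steady state is nonzero, and exactly for $\a\geq1/4$ if it is zero.
\end{abstract}

\noindent{\bf Mathematics Subject Classification 2020:} 26A33, 49K05, 49J05, 30D60.

\noindent{\bf Keywords:} Fractional calculus, infinite horizon, Euler--Lagrange equation, Legendre condition, overtaking optimality, quasianalyticity.

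\section{Introduction}

Throughout, $\a\in(0,1)$, and the kernel $\p\in C^1[0,\infty)$ satisfies $\p(0)=0$ and $\p'>0$. Other initial times and values of $\p$ are reduced to these by translations. Put
$$k_\gamma(s):=\frac{s^{\gamma-1}}{\Gamma(\gamma)},\qquad c_\a:=\frac{\a}{\Gamma(1-\a)}.$$
We use the fractional integrals with respect to $\p$ (see \cite{Samko}),
$$\LI u(t):=\int_0^t k_\a(\p(t)-\p(\t))u(\t)\p'(\t)\,d\t,\qquad
I_{T-}^{\a,\p}u(t):=\int_t^T k_\a(\p(\t)-\p(t))u(\t)\p'(\t)\,d\t,$$
and the right Riemann--Liouville derivative $D_{T-}^{\a,\p}:=-\frac1{\p'}\frac{d}{dt}I_{T-}^{1-\a,\p}$.

\begin{definition}
Fix $x_0\in\R^d$. The set of admissible curves is
$$\Omega:=\{x=x_0+\LI u\,:\,u\in C([0,\infty);\R^d)\}.$$
The function $u$ is determined by $x$. It is the Caputo derivative of $x$, denoted by $\LD x$.
\end{definition}

Every $C^1$ curve starting at $x_0$ is admissible, and for it $\LD x=I_{0+}^{1-\a,\p}(x'/\p')$, as in \cite{AlmeidaN}. Let $L:[0,\infty)\times\R^d\times\R^d\to\R$ be continuous, together with its partial gradients $\partial_2L$ and $\partial_3L$. Set
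$$[x](t):=(t,x(t),\LD x(t)),\qquad J(x,T):=\int_0^TL[x](t)\,dt.$$
The cost need not converge as $T\to\infty$, so curves are compared as in \cite{Brock,CHL}.

\begin{definition}
A curve $x^*\in\Omega$ is \emph{weakly minimal} if
$$\limsup_{T\to\infty}\,[J(x,T)-J(x^*,T)]\geq0\quad\mbox{for all }x\in\Omega.$$
It is \emph{overtaking minimal} if the same holds with the lower limit. Either property is \emph{local, with radius $\delta\in(0,\infty]$}, if it is required only when
$$\|x-x^*\|:=\sup_{t\geq0}|x(t)-x^*(t)|+\sup_{t\geq0}|\LD x(t)-\LD x^*(t)|<\delta.$$
\end{definition}

The fractional problem with infinite horizon was posed by Almeida and Malinowska \cite{AM} for $\p(t)=t$, and by Almeida \cite[Section 2.5]{Almeida} for a general kernel. Under hypotheses that allow several limits to be interchanged, both papers arrive at
\begin{equation}\label{old}
\partial_2L[x^*](t)+\p'(t)D_{T-}^{\a,\p}\left(\frac{\partial_3L[x^*]}{\p'}\right)(t)=0\quad\mbox{for all }T>t\geq0.
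\end{equation}
This equation describes only very special curves. Subtracting its versions for two horizons $T'>T>t$ gives
$$\int_T^{T'}(\p(\t)-\p(t))^{-1-\a}\,\partial_3L[x^*](\t)\,d\t=0.$$
Hence \eqref{old} forces $\partial_3L[x^*]\equiv0$, and then $\partial_2L[x^*]\equiv0$. Two basic questions remain: which conditions does a general weakly minimal curve satisfy, and when does such a curve exist? Existence, and the convergence of the cost, are raised as open questions in \cite[Section 6]{AM}.

We show that the answer to the first question depends on the kernel, through the test
\begin{equation}\label{test}
\int_1^\infty\left(\frac1{\p(t)}-\frac1{\p(\infty)}\right)^{1/2}\frac{dt}{t}<\infty,
\end{equation}
where $1/\p(\infty)=0$ if $\p$ is unbounded. The test does not involve $\a$. Suppose that the gradient of $L$ grows at most polynomially in time near $x^*$. If \eqref{test} holds, then an Euler--Lagrange equation and the conditions of Weierstrass and Legendre are necessary. If \eqref{test} fails and $t\p'=O(\p^2)$, then no condition confined to a bounded time interval is necessary at all. The ordinary Caputo derivative falls in the first case, and the Caputo--Hadamard derivative in the second.

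We answer the second question for $\p(t)=t$ and autonomous, uniformly convex $C^2$ Lagrangians with bounded Hessian. Here the answer depends on the order, and the critical values are $1/2$ and $1/4$.

Section \ref{sec:EL} constructs rapidly decaying variations and derives the Euler--Lagrange equation (Theorem \ref{teo:EL}). Section \ref{sec:W} uses the same variations to obtain the Weierstrass and Legendre conditions. Section \ref{sec:sharp} proves that the test is exact (Theorem \ref{teo:sharp}). For the convex problem, Section \ref{sec:turnpike} constructs a candidate and finds its behaviour at infinity, and Section \ref{sec:exist} decides when it is optimal (Theorem \ref{teo:exist}). Examples are collected in Section \ref{sec:ex}.

\section{Main results}

The letters $C$ and $c$ stand for positive constants that may change from line to line, and $*$ is convolution on $[0,\infty)$. The growth assumption mentioned above is the following.

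\begin{definition}
The Lagrangian is \emph{tempered along $x^*$} if there is $N_0>0$ such that
$$|\partial_2L(t,x,u)|+|\partial_3L(t,x,u)|\leq(2+t)^{N_0}\quad\mbox{whenever}\quad|x-x^*(t)|+|u-\LD x^*(t)|\leq(2+t)^{-N_0}.$$
\end{definition}

For instance, every autonomous Lagrangian is tempered along every curve for which $x^*$ and $\LD x^*$ are bounded. No discounting is required, and the cost may diverge.

Bounded and unbounded kernels can be handled together by a M\"obius change of variable, as in the Kelvin transform. Let
$$\kappa:=\frac1{\p(\infty)},\qquad\f:=\frac{\p}{1-\kappa\p},\qquad\mu:=1+\kappa\f.$$
Then $\f$ is a $C^1$ diffeomorphism of $[0,\infty)$, and
\begin{equation}\label{mob}
\p(\t)-\p(t)=\frac{\f(\t)-\f(t)}{\mu(\t)\mu(t)},\qquad\p'=\frac{\f'}{\mu^2},\qquad\frac{\p'}{\p^2}=\frac{\f'}{\f^2}.
\end{equation}
The integral in \eqref{test} equals $\int_1^\infty\f(t)^{-1/2}t^{-1}dt$. For unbounded $\p$ we have $\f=\p$ and $\mu=1$.

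\subsection{Euler--Lagrange equation}\label{sec:EL}

For ordinary derivatives, a piece of a trajectory can be changed without affecting the rest. For this reason the classical necessary conditions survive on an infinite horizon, as in Halkin's theorem \cite{Halkin}. The argument is unavailable for $\a<1$: Bourdin and Ferreira \cite{BF} proved that a nonzero function and its Caputo derivative cannot both have compact support. With an exponential discount one can work in weighted spaces, as Hamaguchi \cite{Hamaguchi} does for Volterra control problems. Without one, the memory of a variation may change the cost by an infinite amount.

We therefore follow each perturbation by a second one, acting after a time $T$, that erases its memory up to a rapidly decreasing error. The infinite product used for this is a classical device from the theory of quasianalytic classes; see \cite{Koosis}.

\begin{lemma}\label{lem:kernel}
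Assume \eqref{test} and let $T>0$. There are continuous functions $K_T,Q_T:[0,T)\times[T,\infty)\to\R$, depending only on $\a$, $\p$ and $T$, with the following properties.
\begin{enumerate}
\item For $t<T<\t$,
\begin{equation}\label{sweep}
k_\a(\p(\t)-\p(t))=\int_T^\t k_\a(\p(\t)-\p(\sigma))K_T(t,\sigma)\p'(\sigma)\,d\sigma+Q_T(t,\t).
\end{equation}
\item As functions of $z=\f(t)$, both extend holomorphically to a fixed complex neighbourhood $U$ of $[0,\f(T))$. The extensions are continuous in $(z,\t)$. They are $O(\t^{-N})$ for every $N$, uniformly on compact subsets of $U$.
\item The derivative $\partial_\t K_T$ exists and is continuous, and $K_T=\partial_\t K_T=0$ at $\t=T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $R:=\f(T)$. Since $\f$ increases, \eqref{test} gives $\sum_{j\geq1}\f(e^j)^{-1/2}<\infty$. Choose positive numbers $\e_j\to0$ so slowly that $\lambda_j:=\e_j\f(e^j)^{1/2}$ still satisfies $\sum1/\lambda_j<\infty$. Define the decreasing function
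$$g(y):=\prod_{j\geq1}(1+y/\lambda_j^2)^{-1/2},\qquad y\geq0.$$
If $\f(\t)\geq2R$ and $e^n\leq\t<e^{n+1}$, then $g(\f(\t)-R)\leq\prod_{j\leq n}(\sqrt2\,\e_j)$, which is $O(\t^{-N})$ for every $N$. Keeping a fixed number of factors shows that $g(\f(\t)-R)$ is also $O(\f(\t)^{-N})$ for every $N$. The geometric mean of the two bounds gives
\begin{equation}\label{gdecay}
\mu(\t)^2g(\f(\t)-R)=O(\t^{-N})\quad\mbox{for every }N.
\end{equation}

For $z\in\mathbb C\setminus[R,\infty)$, let $\zeta:=\sqrt{R-z}$, with positive real part, and put
$$G(z):=\left(\frac{\zeta}{1+\zeta}\right)^3\prod_{j\geq1}\left(1+\frac\zeta{\lambda_j}\right)^{-1}.$$
This function is holomorphic, has no zeros, and is real on $(-\infty,R)$. Since $|1+\zeta/\lambda_j|^2\geq1+|\zeta|^2/\lambda_j^2$, we have $|G(z)|\leq g(|z-R|)$. Its boundary value $G_+(\sigma)$ on the upper side of the cut corresponds to $\zeta=-i\sqrt{\sigma-R}$. It is thus $(\sigma-R)^{3/2}$ times a smooth function of $\sqrt{\sigma-R}$.

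Fix $r>R$ and let $f(z):=k_\a(r-z)G(z)$, with the principal power. This function is holomorphic off $[R,\infty)$ and satisfies $f(\bar z)=\overline{f(z)}$ and $|f(z)|\leq C|r-z|^{\a-1}$. Apply Cauchy's formula on a contour that runs along both sides of the cut. The large circle and the small arcs around $R$ and $r$ contribute nothing in the limit, so
$$f(z)=\frac1\pi\int_R^\infty\frac{\im f(\sigma+i0)}{\sigma-z}\,d\sigma.$$
For $\sigma>r$, the upper boundary value of $k_\a(r-z)$ is $e^{i\pi(1-\a)}k_\a(\sigma-r)$. Dividing by $G(z)$, we obtain
\begin{equation}\label{sweep0}
k_\a(r-z)=\int_R^rk_\a(r-\sigma)K(z,\sigma)\,d\sigma+Q(z,r),
\end{equation}
where
$$K(z,r):=\frac{\im G_+(r)}{\pi G(z)(r-z)},\qquad
Q(z,r):=\frac1{\pi G(z)}\int_0^\infty k_\a(y)\,\frac{\im\left(e^{i\pi(1-\a)}G_+(r+y)\right)}{r+y-z}\,dy.$$
Both functions are holomorphic in $z$ and jointly continuous for $r\geq R$. Both are bounded by $Cg(r-R)$ when $z$ stays in a compact subset of $\mathbb C\setminus[R,\infty)$. Finally, set
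$$K_T(t,\t):=\mu(t)^{1-\a}\mu(\t)^{1+\a}K(\f(t),\f(\t)),\qquad Q_T(t,\t):=(\mu(t)\mu(\t))^{1-\a}Q(\f(t),\f(\t)).$$
Property 1 follows from \eqref{mob} and \eqref{sweep0}. Property 2 follows from \eqref{gdecay}, since $\mu(t)=1+\kappa z$. Property 3 follows from the form of $G_+$.
\end{proof}

\begin{theorem}\label{teo:EL}
Assume \eqref{test}. Let $x^*$ be locally weakly minimal, and let $L$ be tempered along $x^*$. Write $q:=\partial_2L[x^*]$ and $p:=\partial_3L[x^*]$. Then, for all $T>t\geq0$,
\begin{equation}\label{EL}
\frac{p(t)}{\p'(t)}+I_{T-}^{\a,\p}\left(\frac q{\p'}\right)(t)=\int_T^\infty\left[K_T(t,\t)p(\t)-Q_T(t,\t)q(\t)\right]d\t,
\end{equation}
and the integral converges absolutely. In particular, the left-hand side is a real-analytic function of $\p(t)$ for $t\in[0,T)$.
\end{theorem}

\begin{proof}
Given $\chi\in C_c^1((0,T);\R^d)$, define
$$v_\chi(\t):=\begin{cases}\chi(\t),&\t\leq T,\\ -\int_0^TK_T(t,\t)\chi(t)\p'(t)\,dt,&\t>T,\end{cases}\qquad h_\chi:=\LI v_\chi.$$
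The function $v_\chi$ is of class $C^1$ and vanishes near $0$, and so the same is true of $h_\chi$. By \eqref{sweep} and Fubini's theorem,
$$h_\chi(\t)=\int_0^TQ_T(t,\t)\chi(t)\p'(t)\,dt,\qquad\t>T.$$
Hence, for $\chi$ supported in a fixed compact subset of $(0,T)$ and for every $N$,
\begin{equation}\label{tail}
|h_\chi(\t)|+|v_\chi(\t)|\leq C_N\|\chi\|_{L^1}(2+\t)^{-N},\qquad\t>T.
\end{equation}
Take $N=N_0+2$. If $\|\chi\|_{L^1}$ is small, temperedness and the mean value theorem show that
$$\Delta(\chi):=\int_0^\infty\left(L[x^*+h_\chi](\t)-L[x^*](\t)\right)d\t$$
converges absolutely. If moreover $\|h_\chi\|$ is smaller than the radius of minimality, then $\Delta(\chi)\geq0$. So $\e\mapsto\Delta(\e\chi)$ has a local minimum at $0$. By \eqref{tail} we may differentiate under the integral sign, which gives
\begin{equation}\label{first}
\int_0^\infty(q\cdot h_\chi+p\cdot v_\chi)\,d\t=0.
\end{equation}
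By Fubini's theorem, \eqref{first} says that the difference of the two sides of \eqref{EL} is orthogonal to $\chi\p'$ on $(0,T)$. This difference is continuous on $[0,T)$ and $\chi$ is arbitrary, so \eqref{EL} holds. Absolute convergence and analyticity follow from property 2 of Lemma \ref{lem:kernel}, because $p$ and $q$ grow at most polynomially and $\f$ is a M\"obius function of $\p$.
\end{proof}

On a finite horizon with free endpoint, the left-hand side of \eqref{EL} vanishes. The right-hand side is the contribution of the times after $T$. When the memory of a variation has finite cost, it need not be erased. An elementary argument then identifies the term that is absent from \eqref{old}.

\begin{theorem}\label{teo:short}
Let $x^*$ be locally weakly minimal. Suppose that $|\partial_3L(t,x^*(t),u)|\leq\Lambda(t)$ for $|u-\LD x^*(t)|\leq1$, where $\Lambda$ is continuous and $\int_1^\infty\Lambda\,\p^{-1-\a}dt<\infty$. Then, with $p$ and $q$ as above and for all $T>t\geq0$,
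\begin{equation}\label{EL2}
q(t)+\p'(t)D_{T-}^{\a,\p}\left(\frac p{\p'}\right)(t)=c_\a\p'(t)\int_T^\infty\frac{p(\t)\,d\t}{(\p(\t)-\p(t))^{1+\a}}.
\end{equation}
\end{theorem}

\begin{proof}
For $h\in C_c^1((0,T);\R^d)$ and $\t\geq T$, an integration by parts gives
$$\LD h(\t)=-c_\a\int_0^T(\p(\t)-\p(t))^{-1-\a}h(t)\p'(t)\,dt=O(\p(\t)^{-1-\a}).$$
As before, dominated convergence yields $\int_0^\infty(q\cdot h+p\cdot\LD h)\,d\t=0$. If $r$ denotes the right-hand side of \eqref{EL2}, this reads
$$\int_0^T\left[(q-r)\cdot h+I_{T-}^{1-\a,\p}(p/\p')\cdot h'\right]dt=0.$$
By the du Bois-Reymond lemma, $I_{T-}^{1-\a,\p}(p/\p')$ is of class $C^1$ on $[0,T)$, with derivative $q-r$.
\end{proof}

\subsection{Weierstrass and Legendre conditions}\label{sec:W}

On a bounded interval, a fractional Legendre condition was stated in \cite{Lazo}, and for general kernels in \cite{Almeida}. Bourdin and Ferreira \cite{BF} found a gap in the argument of \cite{Lazo} and gave a complete proof for the Caputo derivative; see also \cite{Yusubov}. The maximum principle on a bounded interval is proved in \cite{BB}. On the infinite horizon, we combine the usual needle variations with Lemma \ref{lem:kernel}. Define the excess function
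$$\mathcal E(t,w):=L(t,x^*(t),\LD x^*(t)+w)-L[x^*](t)-\partial_3L[x^*](t)\cdot w.$$

\begin{theorem}\label{teo:W}
Assume \eqref{test}. Let $x^*$ be locally weakly minimal with radius $\delta\in(0,\infty]$, and let $L$ be tempered along $x^*$. Then
$$\mathcal E(t,w)\geq0\quad\mbox{for all }t\geq0\mbox{ and }|w|<\delta.$$
If $L$ is twice differentiable in its third argument, then $\partial^2_{33}L[x^*](t)$ is positive semidefinite for all $t\geq0$.
\end{theorem}

\begin{proof}
Fix $0<t_0<T$, a vector $w$ with $|w|<\delta$, and $\omega\in C_c^1(0,1)$ with $0\leq\omega\leq1$. Put $\chi_\e(t):=\omega((t-t_0)/\e)\,w$, and let $h_\e,v_\e$ be the functions associated with $\chi_\e$ in the proof of Theorem \ref{teo:EL}. As $\e\to0^+$,
$$\|\chi_\e\|_{L^1}=O(\e),\qquad\int_0^T|h_\e|\,dt=O(\e),\qquad\max_{[0,T]}|h_\e|=O(\e^\a).$$
Together with \eqref{tail}, this gives $\|h_\e\|<\delta$ for small $\e$. So $\Delta(\chi_\e)\geq0$, and subtracting \eqref{first} we get
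$$\int_0^\infty\left(L[x^*+h_\e]-L[x^*]-q\cdot h_\e-p\cdot v_\e\right)d\t\geq0.$$
We split this integral into three parts. On $[0,T]\setminus[t_0,t_0+\e]$ we have $v_\e=0$, and the integrand is uniformly $o(1)|h_\e|$. This part is $o(\e)$. On $(T,\infty)$, by \eqref{tail} and temperedness, the integrand divided by $\e$ tends to zero pointwise and is bounded by $C(2+\t)^{-2}$. This part is also $o(\e)$. The remaining part equals
$$\e\int_0^1\mathcal E(t_0,\omega(r)w)\,dr+o(\e).$$
Hence the last integral is nonnegative. Letting $\omega\to1$ pointwise gives $\mathcal E(t_0,w)\geq0$, and the case $t_0=0$ follows by continuity. The Legendre condition follows by expanding $\mathcal E(t,\cdot)$ at $w=0$.
\end{proof}

All the variations used so far are of class $C^1$. Theorems \ref{teo:EL}--\ref{teo:W} therefore remain true if only $C^1$ curves are admitted, as in \cite{Almeida,AM}.

\subsection{Sharpness of the test}\label{sec:sharp}

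For the converse we assume the regularity condition
\begin{equation}\label{reg}
t\,\p'(t)\leq C\p(t)^2\quad\mbox{for }t\geq1.
\end{equation}
It holds whenever $\p$ is eventually concave or $1/\p$ is eventually convex.

The main step is a uniqueness theorem at infinity. It is in the spirit of Beurling's uniqueness theorem (see \cite{Koosis}), in that only the tails of the functions enter and no regularity of their decay is assumed. Related questions of decay for fractional elliptic operators are studied in \cite{LinLiu,RW}. We use two classical tools. One is the two-constants theorem \cite{Ransford}. The other is that a bounded holomorphic function $f\not\equiv0$ in the upper half-plane, continuous up to the boundary, satisfies $\int_\R\log|f(\xi)|(1+\xi^2)^{-1}d\xi>-\infty$ \cite{Koosis}.

\begin{theorem}\label{teo:unique}
Let $v:[0,\infty)\to\R$ be continuous and let $h:=k_\a*v$. Suppose that
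$$\rho(R):=\int_R^\infty\frac{|h(r)|+|v(r)|}{r^2}\,dr$$
is finite for $R\geq1$, and that $\int_1^\infty R^{-3/2}\log\rho(R)\,dR=-\infty$. Then $v\equiv0$.
\end{theorem}

\begin{proof}
Multiplying $v$ by a constant, we may assume that $\int_0^1|v|+\rho(1)\leq1$. Then $\rho(R)\leq1$ and $\int_0^R|v|\leq R^2$ for $R\geq1$. The constants below depend only on $\a$.

We first estimate the moments
$$a_n(R):=R^{-2}\int_0^R(\sigma/R)^nv(\sigma)\,d\sigma,\qquad R\geq1,\quad n\geq0.$$
For $|z|<1$, let
$$f_R(z):=R^{-2}\int_0^R\left(1-\frac{z\sigma}R\right)^{\a-1}v(\sigma)\,d\sigma=\sum_{n\geq0}\gamma_na_n(R)z^n,\qquad
\gamma_n:=\prod_{j=1}^n\frac{j-\a}j\geq\frac{1-\a}{n+1}.$$
We have $|f_R(z)|\leq4$ for $|z|\leq3/4$. For $r\in[2R,4R]$,
$$R^2k_\a(r)f_R(R/r)=h(r)-\int_R^rk_\a(r-\sigma)v(\sigma)\,d\sigma.$$
The right-hand side has $L^1(2R,4R)$ norm at most $CR^{2+\a}\rho(R)$. The substitution $z=R/r$ then gives $\int_{1/4}^{1/2}|f_R|\,dz\leq C\rho(R)$. So the primitive $\int_{1/4}^zf_R$ is bounded by $4$ on the disc $|z|\leq3/4$, and by $C\rho(R)$ on the segment $[1/4,1/2]$.

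Apply the two-constants theorem in this disc, slit along the segment. It shows that the primitive is bounded by $C\rho(R)^\theta$ on the circle $|z|=2/3$, where $\theta\in(0,1)$ is the minimum on that circle of the harmonic measure of the slit. Cauchy's inequalities give
\begin{equation}\label{moments}
|a_n(R)|\leq C(n+1)^2(3/2)^n\rho(R)^\theta\leq C\,2^n\rho(R)^\theta.
\end{equation}

Now consider the holomorphic function
$$S(z):=\int_0^\infty\frac{v(\sigma)}{(z-\sigma)^2}\,d\sigma,\qquad z\notin[0,\infty).$$
Let $z=\zeta^2$ with $\im\zeta\geq2$, and split the integral at $R:=|z|/4\geq1$. The part over $[0,R]$ equals $\sum_n(n+1)(R/z)^{n+2}a_n(R)$. By \eqref{moments}, its modulus is at most $C\rho(R)^\theta$. For the other part, note that
$$|z-\sigma|=|\zeta-\sqrt\sigma|\,|\zeta+\sqrt\sigma|\geq2|\zeta|,\qquad\mbox{so}\qquad\frac{\sigma}{|z-\sigma|}\leq1+\frac{|\zeta|}2\leq|\zeta|.$$
Its modulus is therefore at most $|\zeta|^2\rho(R)$. Altogether,
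$$|\zeta^{-2}S(\zeta^2)|\leq C\rho(|\zeta|^2/4)^\theta,\qquad\im\zeta\geq2.$$
So $\zeta^{-2}S(\zeta^2)$ is bounded in this half-plane. On the boundary $\zeta=\xi+2i$ we have $|\zeta|^2/4=1+\xi^2/4$, and the hypothesis on $\rho$ gives
$$\int_\R\frac{\log\rho(1+\xi^2/4)}{1+\xi^2}\,d\xi=-\infty.$$
Hence $S\equiv0$. The function
$$\int_0^\infty v(\sigma)\left(\frac1{\sigma-z}-\frac1{\sigma+1}\right)d\sigma$$
has derivative $S$ and vanishes at $z=-1$, so it vanishes identically. Its imaginary part at $z=r+i\e$ is $\pi$ times the Poisson integral of $v$. Letting $\e\to0^+$ gives $v(r)=0$ for all $r>0$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Suppose that \eqref{reg} holds and \eqref{test} fails. If $v$ is continuous, $h=\LI v$ and $\int_0^\infty(|h|^2+|v|^2)\,dt<\infty$, then $v\equiv0$.
\end{lemma}

\begin{proof}
It is enough to treat scalar functions. Define $\tilde v$ and $\tilde h$ by $\tilde v\circ\f=\mu^{-1-\a}v$ and $\tilde h\circ\f=\mu^{\a-1}h$. By \eqref{mob}, $\tilde h=k_\a*\tilde v$. Let $\rho$ be the function of Theorem \ref{teo:unique} for this pair. For $t\geq1$, we use $\mu\geq1$, the Cauchy--Schwarz inequality, \eqref{mob} and \eqref{reg} to obtain
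$$\rho(\f(t))\leq\int_t^\infty(|h|+|v|)\frac{\f'}{\f^2}\,d\t\leq C\left(\frac1t\int_t^\infty\frac{\f'}{\f^2}\,d\t\right)^{1/2}\leq Ct^{-1/2}.$$
Thus $\log\rho(R)\leq C-\frac12\log\f^{-1}(R)$ for $R\geq\f(1)$, where $\f^{-1}$ is the inverse function. By Fubini's theorem,
$$\int_{\f(1)}^\infty\frac{\log\f^{-1}(R)}{R^{3/2}}\,dR=2\int_1^\infty\frac{dt}{t\sqrt{\f(t)}}=\infty.$$
Theorem \ref{teo:unique} now gives $\tilde v\equiv0$.
\end{proof}

\begin{theorem}\label{teo:sharp}
Let $\p$ satisfy \eqref{reg}, and fix $\a\in(0,1)$ and $d\geq1$. Consider all pairs $(L,x^*)$ in which $x^*$ is weakly minimal and $L$ is tempered along $x^*$. The following statements are equivalent:
\begin{enumerate}
\item the kernel satisfies \eqref{test};
\item for every pair and every $T$, the left-hand side of \eqref{EL} is a real-analytic function of $\p(t)$ on $[0,T)$;
\item every pair satisfies the Weierstrass condition;
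\item every pair with $L$ twice differentiable in its third argument satisfies the Legendre condition.
\end{enumerate}
Moreover, suppose that \eqref{test} fails, and let a Lagrangian $L_0$, a curve $x^*\in\Omega$ and $b>0$ be arbitrary. Then there is a Lagrangian $L$, tempered along $x^*$ and equal to $L_0$ for $t\leq b$, such that
\begin{equation}\label{wins}
\lim_{T\to\infty}[J(x,T)-J(x^*,T)]=+\infty\quad\mbox{for every }x\in\Omega\setminus\{x^*\}.
\end{equation}
\end{theorem}

\begin{proof}
By Theorems \ref{teo:EL} and \ref{teo:W}, the first statement implies the other three. Suppose that \eqref{test} fails. Take a smooth function $\omega$ equal to $1$ on $[0,b]$ and to $0$ on $[b+1,\infty)$, and set
$$L(t,x,u):=\omega(t)L_0(t,x,u)+(1-\omega(t))\left(|x-x^*(t)|^2+|u-\LD x^*(t)|^2\right).$$
This Lagrangian is tempered along $x^*$, and \eqref{wins} follows from Lemma \ref{lem:rigid} with $h=x-x^*$. The choice $L_0=-|u|^2$ violates statements 3 and 4. The choice $L_0=\p'(t)|t-b/2|\,u_1$ violates statement 2 with $T=b$.
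\end{proof}

\subsection{Convex problems and the turnpike}\label{sec:turnpike}

In this section and the next, $\p(t)=t$, and we write $D^\a$ for the Caputo derivative. The Lagrangian $L=L(x,u)$ is autonomous, and for some constants $0<m\leq M$ it satisfies
\begin{equation}\label{convex}
L\in C^2(\R^{2d}),\qquad m\,\mathrm{Id}\leq\nabla^2L\leq M\,\mathrm{Id}.
\end{equation}
The \emph{steady state} $\bar x$ is the minimizer of $L(\cdot,0)$, and its \emph{momentum} is $\bar p:=\nabla_uL(\bar x,0)$. We denote by $L_{xx},L_{xu},L_{ux},L_{uu}$ the blocks of the Hessian at $(\bar x,0)$.

For ordinary derivatives, strict convexity leads, under standard auxiliary assumptions, to overtaking minimal curves that converge to $\bar x$ \cite{BH,CHL}. That theory uses the fact that $\int_0^T\bar p\cdot x'\,dt$ depends only on the endpoints of $x$. The integral $\int_0^T\bar p\cdot D^\a x\,dt$ depends on the whole history, and can be unbounded along bounded curves. We therefore construct the candidate by solving the Euler--Lagrange equation in a weighted space, and examine its optimality afterwards.

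Let $\mathcal P$ be the space of pairs $H=(h,v)\in L^2_{\rm loc}([0,\infty);\R^{2d})$ with $h=k_\a*v$. Such a pair is determined by $h$. If $h$ is of class $C^1$ with $h(0)=0$, and is extended by zero to the left, we have Marchaud's formula \cite{Samko}
\begin{equation}\label{marchaud}
D^\a h(s)=c_\a\int_0^\infty\frac{h(s)-h(s-r)}{r^{1+\a}}\,dr.
\end{equation}
Put $R_0:=(2M/m)^{1/\a}$. A \emph{weight} is a positive $C^1$ function $\eta$ with $|\eta'(s)|\leq\eta(s)/(R_0+s)$. The reciprocal of a weight is a weight. For $0<T\leq\infty$ we write
$$\|H\|_{\eta,T}^2:=\int_0^T\eta|H|^2ds,\qquad\|H\|_\eta:=\|H\|_{\eta,\infty}.$$

\begin{lemma}\label{lem:weight}
For a weight $\eta$ and $H=(h,v)\in\mathcal P$, define
$$\Pi_\eta H:=(\eta h,\ \eta v+\mathcal C_\eta h),\qquad\mathcal C_\eta h(s):=c_\a\int_0^s\frac{\eta(s)-\eta(\sigma)}{(s-\sigma)^{1+\a}}\,h(\sigma)\,d\sigma.$$
Then $\Pi_\eta$ is a bijection of $\mathcal P$, with inverse $\Pi_{1/\eta}$, and it preserves continuity. If $\|H\|_{\eta,T}<\infty$ and $Y:(0,T)\to\R^{2d}$ is measurable, then
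\begin{equation}\label{key}
\|\Pi_\eta H\|_{1/\eta,T}\leq2\|H\|_{\eta,T},\qquad
\int_0^T\left(\nabla L(Y+H)-\nabla L(Y)\right)\cdot\Pi_\eta H\,ds\geq\frac m2\|H\|_{\eta,T}^2.
\end{equation}
\end{lemma}

\begin{proof}
The kernel of $\mathcal C_\eta$ is $(s-\sigma)^{-\a}$ times a continuous function. So $\mathcal C_\eta$ is continuous on $L^2_{\rm loc}$ and preserves continuity. For $v\in C_c^\infty(0,\infty)$, formula \eqref{marchaud} gives $D^\a(\eta h)=\eta v+\mathcal C_\eta h$. By density, $\Pi_\eta$ maps $\mathcal P$ into itself. Comparing first components shows that its inverse is $\Pi_{1/\eta}$.

Let $\sigma<s$, and write $s_1:=R_0+s$ and $\sigma_1:=R_0+\sigma$. The ratio $\eta(s)/\eta(\sigma)$ lies between $\sigma_1/s_1$ and $s_1/\sigma_1$. Therefore
$$\frac{|\eta(s)-\eta(\sigma)|}{\sqrt{\eta(s)\eta(\sigma)}}\leq\frac{s-\sigma}{\sqrt{s_1\sigma_1}}\leq R_0^{-\a}(s-\sigma)\,s_1^{-1/2}\sigma_1^{\a-1/2}.$$
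Let $f(R_0+\sigma):=\eta(\sigma)^{1/2}|h(\sigma)|$ for $0<\sigma<T$, and let $f=0$ elsewhere. For $s<T$ we obtain
$$\eta(s)^{-1/2}|\mathcal C_\eta h(s)|\leq c_\a R_0^{-\a}\int_0^1(1-\theta)^{-\a}\theta^{\a-1/2}f(\theta s_1)\,d\theta.$$
Since $c_\a\int_0^1(1-\theta)^{-\a}\theta^{\a-1}d\theta=\Gamma(1+\a)\leq1$, Minkowski's inequality gives
$$\|\Pi_\eta H-\eta H\|_{1/\eta,T}\leq R_0^{-\a}\|H\|_{\eta,T}=\frac m{2M}\|H\|_{\eta,T}.$$
Both estimates in \eqref{key} follow, because $\nabla L$ is $m$-strongly monotone and $M$-Lipschitz.
\end{proof}

\begin{theorem}\label{teo:turnpike}
Let $\p(t)=t$ and assume \eqref{convex}. For every $\a\in(0,1)$ and $x_0\in\R^d$ there is a curve $y\in\Omega$ with the following properties, where $(q,p):=\nabla L(y,D^\a y)$.
\begin{enumerate}
\item With $\xi:=(x_0-\bar x)/\Gamma(1-\a)$, as $t\to\infty$,
\begin{equation}\label{asym}
\begin{gathered}
t^\a(y(t)-\bar x)\to L_{xx}^{-1}L_{xu}\,\xi,\qquad t^\a D^\a y(t)\to-\xi,\\
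t^\a(p(t)-\bar p)\to-\left(L_{uu}-L_{ux}L_{xx}^{-1}L_{xu}\right)\xi.
\end{gathered}
\end{equation}
\item For every continuous $(h,v)\in\mathcal P$ and every $T>0$,
\begin{equation}\label{BT}
B_T(h):=\int_0^T(q\cdot h+p\cdot v)\,ds=\int_0^Tr_T\cdot h\,ds,\qquad r_T(s):=c_\a\int_T^\infty\frac{p(\sigma)\,d\sigma}{(\sigma-s)^{1+\a}}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
After a translation, $\bar x=0$. Put $F:=\nabla L-(0,\bar p)$, so that $|F(Y)|\leq M|Y|$. We use the weights
$$\eta_0(s):=\frac1{R_0+s},\qquad\eta_R(s):=\frac{R_0+s}{(R+s)^2}\quad(R\geq R_0).$$
Each $\eta_R$ is comparable to $\eta_0$, and $\eta_{R_0}=\eta_0$. The constants below do not depend on $R$ or on the parameter $\lambda$.

\emph{Step 1: a weak solution.} Consider the Hilbert spaces
$$\mathcal H:=\{H\in\mathcal P:\|H\|_{\eta_0}<\infty\},\qquad\mathcal Z:=\{Z\in\mathcal P:\|Z\|_{1/\eta_0}<\infty\}.$$
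By Lemma \ref{lem:weight}, each $\Pi_{\eta_R}$ maps $\mathcal H$ onto $\mathcal Z$. Take a smooth curve $y_0$ with bounded support and $y_0(0)=x_0$, and put $Y_0:=(y_0,D^\a y_0)$. Then $|Y_0(s)|\leq C(1+s)^{-\a}$, and so $\|Y_0\|_{\eta_R}\leq CR^{-\a}$.

Define an operator $\mathcal A$ on $\mathcal H$ by
$$\langle\mathcal AH,H'\rangle:=\int_0^\infty F(Y_0+H)\cdot\Pi_{\eta_0}H'\,ds.$$
By \eqref{key}, it is Lipschitz and strongly monotone. So $\mathrm{Id}-\e\mathcal A$ is a contraction for small $\e>0$, and $\mathcal A$ has a zero $H$. The pair $Y=(y,u):=Y_0+H$ satisfies $y=x_0+k_\a*u$ and
\begin{equation}\label{weak}
\int_0^\infty F(Y)\cdot Z\,ds=0\quad\mbox{for all }Z\in\mathcal Z.
\end{equation}
Taking $Z=\Pi_{\eta_R}H$ and using \eqref{key}, we get $\frac m2\|H\|_{\eta_R}^2\leq2M\|Y_0\|_{\eta_R}\|H\|_{\eta_R}$. Hence
\begin{equation}\label{est1}
\|Y\|_{\eta_R}\leq CR^{-\a}.
\end{equation}

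\emph{Step 2: pointwise decay.} Let $P_\lambda(x,u):=(x,\lambda^\a u)$ and $Y^\lambda(s):=P_\lambda Y(\lambda s)$, where $1\leq\lambda\leq2$. Every weight satisfies $\eta(s/\lambda)\leq\lambda\eta(s)$, so $\|Y(\lambda\,\cdot)\|_\eta\leq\|Y\|_\eta$. By the homogeneity of $k_\a$, it follows that $Y^\lambda-Y\in\mathcal H$. Similarly, $P_{1/\lambda}Z(\cdot/\lambda)\in\mathcal Z$ whenever $Z\in\mathcal Z$. Applying \eqref{weak} to both of these test pairs, we find
$$\int_0^\infty\left(F(Y^\lambda)-F(Y)\right)\cdot Z\,ds=\int_0^\infty\left[F(P_\lambda Y(\lambda s))-P_{1/\lambda}F(Y(\lambda s))\right]\cdot Z(s)\,ds.$$
The vector in square brackets has length at most $2M(\lambda-1)|Y(\lambda s)|$. Take $Z=\Pi_{\eta_R}(Y^\lambda-Y)$. Then \eqref{key} and \eqref{est1} give $\|Y^\lambda-Y\|_{\eta_R}\leq C(\lambda-1)R^{-\a}$, and therefore
\begin{equation}\label{est2}
\|Y(\lambda\,\cdot)-Y\|_{\eta_R}\leq C(\lambda-1)R^{-\a}.
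\end{equation}
This bounds the difference quotients of $Y$ in the variable $\log s$. So $Y\in H^1_{\rm loc}(0,\infty)$, and $Y$ is continuous on $(0,\infty)$. Moreover, $\eta_R\geq2/(9R)$ on $[R,2R]$. By \eqref{est1} and \eqref{est2}, the functions
$$Y_R(s):=R^\a Y(Rs),\qquad R\geq R_0,$$
are bounded in $H^1(1,2)$, and hence relatively compact in $C[1,2]$. In particular, $Y(s)=O(s^{-\a})$ at infinity.

\emph{Step 3: the first variation.} Put $(q,p):=\nabla L(Y)$. If $f\in C_c^\infty((0,\infty);\R^d)$, then $D^\a f(s)=O(s^{-1-\a})$, so $(f,D^\a f)\in\mathcal Z$. Also, $\int_0^\infty D^\a f\,ds=\lim_{s\to\infty}(k_{1-\a}*f)(s)=0$. Thus \eqref{weak} gives
\begin{equation}\label{weak2}
\int_0^\infty(q\cdot f+p\cdot D^\a f)\,ds=0.
\end{equation}
Now let $v\in C_c^\infty((0,T);\R^d)$, $h:=k_\a*v$ and $f:=h\mathbf 1_{[0,T]}$. The function $k_{1-\a}*f$ is continuous. Its derivative $g$ equals $v$ on $(0,T)$, and
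$$g(\sigma)=-c_\a\int_0^T(\sigma-s)^{-1-\a}h(s)\,ds\quad\mbox{for }\sigma>T.$$
Both $f$ and $g$ are integrable and vanish near $0$. Their mollifications satisfy $f_\e\in C_c^\infty(0,\infty)$ and $D^\a f_\e=g_\e$. Since $p$ and $q$ are bounded outside every neighbourhood of $0$, we may pass to the limit in \eqref{weak2}. This proves \eqref{BT} for such $v$.

Since $|r_T(s)|\leq C_T(T-s)^{-\a}$, Fubini's theorem now gives
\begin{equation}\label{pint}
p(s)=\int_s^Tk_\a(\sigma-s)\left(r_T(\sigma)-q(\sigma)\right)d\sigma\quad\mbox{for almost all }s\in(0,T).
\end{equation}
In turn, \eqref{pint} implies \eqref{BT} for every continuous $v$.

\emph{Step 4: continuity at the origin.} By \eqref{convex}, the relation $p=\nabla_uL(y,u)$ determines $u$ as a Lipschitz function of $(y,p)$. Take $T=2$ in \eqref{pint}; the contribution of $r_2$ is continuous on $[0,1]$. Suppose that $Y\in L^\ell(0,2)$, and define $\ell'$ by $1/\ell'=\max\{0,1/\ell-\a/2\}$. Young's inequality, applied to $y=x_0+k_\a*u$ and to \eqref{pint}, gives $y,p\in L^{\ell'}(0,1)$. Hence $Y\in L^{\ell'}(0,2)$.

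Starting from $\ell=2$, we find after finitely many steps that $Y$ is bounded. The same two formulas then show that $y$ and $p$ are continuous on $[0,1]$, and hence so is $u$. Thus $y\in\Omega$.

\emph{Step 5: the limits.} Let $(y_\infty,u_\infty)$ be the uniform limit on $[1,2]$ of $Y_R$ along a sequence $R\to\infty$. We have
$$R^\a u(Rs)=\frac d{ds}\left[k_{1-\a}*(y(R\,\cdot)-x_0)\right](s),$$
and $y(R\,\cdot)\to0$ in $L^1(0,2)$. Passing to the limit in distributions gives $u_\infty=-x_0k_{1-\a}$.

Next, apply \eqref{weak2} to $f(\cdot/R)$, where $f\in C_c^\infty((1,2);\R^d)$. By dominated convergence,
$$\int_1^2R^\a q(Rs)\cdot f(s)\,ds=-\int_0^\infty p(Rs)\cdot D^\a f(s)\,ds\longrightarrow-\bar p\cdot\int_0^\infty D^\a f\,ds=0.$$
Since $R^\a F(Y(Rs))\to\nabla^2L(0)(y_\infty,u_\infty)$ uniformly on $[1,2]$, we conclude that $L_{xx}y_\infty+L_{xu}u_\infty=0$. So the limit does not depend on the sequence, and evaluation at $s=1$ gives \eqref{asym}.
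\end{proof}

\subsection{Existence and the critical fractional orders}\label{sec:exist}

On a bounded interval with free endpoint, convexity makes every stationary curve a minimizer. Here the first variation of $y$ at the horizon $T$ is the functional $B_T$ of \eqref{BT}, which in general does not vanish. Whether a competitor can profit from it at all large horizons depends on $\a$.

\begin{theorem}\label{teo:exist}
Let $\p(t)=t$, let $L$ be autonomous and satisfy \eqref{convex}, and let $y$ be the curve of Theorem \ref{teo:turnpike}. No curve of $\Omega$ other than $y$ is weakly minimal. Moreover:
\begin{enumerate}
\item Let $\bar p\neq0$. For $\a>1/2$, the curve $y$ is overtaking minimal. For $\a=1/2$, it is weakly minimal but not overtaking minimal. For $\a<1/2$, there is no weakly minimal curve.
\item Let $\bar p=0$ and $x_0\neq\bar x$. For $\a\geq1/4$, the curve $y$ is overtaking minimal. For $\a<1/4$, there is no weakly minimal curve.
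\item Let $\bar p=0$ and $x_0=\bar x$. Then $y\equiv\bar x$, and it is overtaking minimal for every $\a$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\beta:=0$ if $\bar p\neq0$, and $\beta:=\a$ if $\bar p=0$. By \eqref{asym}, $t^\beta p(t)$ tends to a vector $\nu$. In cases 1 and 2 we have $\nu\neq0$, because the matrix $L_{uu}-L_{ux}L_{xx}^{-1}L_{xu}$ is positive definite.

\emph{Step 1: estimates for the first variation.} For $x\in\Omega$, write $h:=x-y$ and $H=(h,v):=(h,D^\a h)$. By Taylor's formula,
\begin{equation}\label{taylor}
\frac m2\int_0^T|H|^2ds\leq J(x,T)-J(y,T)-B_T(h)\leq\frac M2\int_0^T|H|^2ds.
\end{equation}
For $T\geq1$ and $0\leq s<T$, the definition of $r_T$ gives
\begin{equation}\label{up}
|r_T(s)|\leq CT^{-\beta}(T-s)^{-\a}.
\end{equation}
If $\nu\neq0$ and $T$ is large, then $\nu\cdot p(\sigma)\geq c\,\sigma^{-\beta}$ for $\sigma\geq T$. Keeping only $T\leq\sigma\leq2T-s$ in the integral, we get
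\begin{equation}\label{low}
\nu\cdot r_T(s)\geq c\,T^{-\beta}(T-s)^{-\a}.
\end{equation}

We also need a form of \eqref{up} without the singularity at $s=T$. Let $e_\a(t):=t^{\a-1}E_{\a,\a}(-t^\a)$. We use the following standard properties of Mittag-Leffler functions \cite{GKMR}: $e_\a$ is nonnegative, the solution of $h+k_\a*h=k_\a*f$ is $h=e_\a*f$, and
$$(k_{1-\a}*e_\a)(t)=E_\a(-t^\a)\leq C(1+t)^{-\a}.$$
Taking $f=h+v$ gives $|h|\leq e_\a*|h+v|$. By \eqref{BT} and \eqref{up}, it follows that
\begin{equation}\label{Bbound}
|B_T(h)|\leq C\int_0^Tb_T|H|\,ds,\qquad b_T(s):=T^{-\beta}(1+T-s)^{-\a}.
\end{equation}

\emph{Step 2: no other curve is weakly minimal.} Let $x\neq y$, and put $n_T:=\|H\|_{\eta_0,T}$. This quantity is nondecreasing in $T$ and eventually positive. By Lemma \ref{lem:weight}, the curve $z:=x-\e\eta_0h$ belongs to $\Omega$. Taylor's formula at $x$, together with \eqref{key} and $\eta_0\leq1$, gives
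$$J(z,T)-J(x,T)\leq-\e B_T(\eta_0h)-\frac{\e m}2n_T^2+2M\e^2n_T^2.$$
By \eqref{Bbound}, applied to $\Pi_{\eta_0}H$, we have $|B_T(\eta_0h)|\leq C\|b_T\|_{\eta_0,T}\,n_T$. Splitting the integral at $T/2$ shows that
$$\|b_T\|_{\eta_0,T}^2\leq CT^{-2\a}\log(1+T)+\frac2T\int_0^T(1+r)^{-2\a}dr\longrightarrow0.$$
With $\e=m/(8M)$, we conclude that
$$J(z,T)-J(x,T)\leq\e\,n_T\left(o(1)-\frac m4n_T\right).$$
The upper limit of the right-hand side is negative, so $x$ is not weakly minimal. No growth assumption on $x$ was needed.

This also settles case 3. There the constant curve $\bar x$ minimizes the integrand pointwise, so it is overtaking minimal and must equal $y$.

\emph{Step 3: overtaking minimality.} Suppose that $\beta=0$ and $\a>1/2$, or that $\beta=\a\geq1/4$. Then
$$\int_0^Tb_T^2\,ds=T^{-2\beta}\int_0^T(1+r)^{-2\a}dr$$
is bounded for $T\geq1$. If $H\notin L^2(0,\infty)$, then \eqref{taylor} and \eqref{Bbound} give $J(x,T)-J(y,T)\to+\infty$. Suppose that $H\in L^2(0,\infty)$. The functions $b_T\mathbf 1_{[0,T]}$ are bounded in $L^2$ and tend to zero locally uniformly, so they tend to zero weakly. Hence $B_T(h)\to0$, and the lower limit of $J(x,T)-J(y,T)$ is nonnegative by \eqref{taylor}.

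\emph{Step 4: nonexistence.} Suppose that $\nu\neq0$ and $\gamma:=\a+\beta<1/2$. This means $\a<1/2$ in case 1, and $\a<1/4$ in case 2. By \eqref{marchaud} and Minkowski's inequality, every $C^1$ function $g$ with $g(0)=0$ satisfies
\begin{equation}\label{H1}
\|D^\a g\|_{L^2(0,T)}\leq C\|g\|_{H^1(0,T)},
\end{equation}
with $C$ independent of $T$. Take $g(s):=s(1+s)^{-1-\gamma}$. For large $T$ we have $\|g\|^2_{H^1(0,T)}\leq CT^{1-2\gamma}$, while \eqref{low} gives $B_T(g\nu)\geq c\,T^{1-2\gamma}$. By \eqref{taylor},
$$J(y-\e g\nu,T)-J(y,T)\leq(-c\e+C\e^2)\,T^{1-2\gamma}.$$
For small $\e>0$ this tends to $-\infty$. So $y$ is not weakly minimal, and by Step 2 no curve is.

\emph{Step 5: weak minimality for $\a=1/2$ and $\bar p\neq0$.} By \eqref{up}, for $T\geq1$,
$$T^{-1/2}|B_T(h)|\leq C\int_0^1(1-\theta)^{-1/2}|h(\theta T)|\,d\theta.$$
Put $N(X):=\int_0^X|h|^2ds$. Minkowski's inequality gives the Hardy-type estimate
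$$\int_1^X|B_T(h)|^2\,\frac{dT}T\leq C\,N(X).$$
Suppose that $J(x,T)-J(y,T)\leq-\delta<0$ for all $T\geq T_0\geq1$. By \eqref{taylor}, $|B_T(h)|\geq\delta+\frac m2N(T)$ for these $T$. Hence
$$\Phi(X):=\int_{T_0}^X\left(\delta+\frac m2N(T)\right)^2\frac{dT}T\leq C\,N(X),$$
and so $X\Phi'(X)\geq(\delta+c\,\Phi(X))^2$. Integration gives $c\log(X/T_0)\leq1/\delta$ for all $X\geq T_0$, which is impossible. Thus $y$ is weakly minimal.

\emph{Step 6: failure of overtaking minimality for $\a=1/2$ and $\bar p\neq0$.} Let $\mathcal X$ be the Banach space of $C^1$ functions $h$ with $h(0)=0$ and finite norm $\|h\|_{H^1(0,\infty)}+\sup|h'|$. Each $B_T$ is a bounded linear functional on $\mathcal X$. Take a smooth nondecreasing function $\omega$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$, and set
$$h_T(s):=\omega(s)\,\omega(T-s)\,(1+|T-s|)^{-1/2}\,\nu.$$
For large $T$ we have $\|h_T\|_{\mathcal X}\leq C\sqrt{\log T}$, while \eqref{low} gives $B_T(h_T)\geq c\log T$. So the norms of the functionals $B_n$, $n\in\mathbb N$, are unbounded.

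By the uniform boundedness principle, $\sup_n|B_n(h)|=\infty$ for some $h\in\mathcal X$. After changing the sign of $h$ if necessary, $\liminf_nB_n(h)=-\infty$. By \eqref{H1}, the right-hand side of \eqref{taylor} is bounded for this $h$. Therefore $\liminf_{T\to\infty}[J(y+h,T)-J(y,T)]=-\infty$.
\end{proof}

Existence for other kernels, and for Lagrangians outside the class \eqref{convex}, is not addressed here.

\subsection{Examples}\label{sec:ex}

\begin{example}
The test \eqref{test} holds for $\p(t)=(1+t)^\gamma-1$ with any $\gamma>0$, and for the bounded kernel $\p(t)=1-e^{-t}$. The kernels
$$\p(t)=(1+\log(1+t))^\gamma-1,\qquad\gamma>0,$$
satisfy \eqref{reg}, and they pass the test exactly when $\gamma>2$. For this family, then, the Legendre condition is necessary in all tempered problems if and only if $\gamma>2$. The value $\gamma=1$ gives the Caputo--Hadamard derivative, with its initial time moved from $1$ to $0$.
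\end{example}

\begin{example}
For local minimality, the failure occurs even with an autonomous polynomial Lagrangian. Take $\p(t)=\log(1+t)$, $d=2$, $x_0=(1,0)$ and
$$L(x,u):=(u_1+x_1)^2+x_2^2+(1-2x_1^2)u_2^2,\qquad x^*(t):=\left(E_\a(-\p(t)^\a),\,0\right).$$
Then $\LD x^*=-x^*$, the curve $x^*$ tends to zero, and $J(x^*,T)=0$ for all $T$. If $\|x-x^*\|<1/4$, then for large $t$ we have $|x_1|\leq1/2$, and so $L\geq x_2^2+u_2^2/2$. By Lemma \ref{lem:rigid}, either $J(x,T)\to+\infty$, or $x_2\equiv0$ and $J(x,T)\geq0$. Thus $x^*$ is locally overtaking minimal, although $\partial^2L/\partial u_2^2=-2$ at its initial point.
\end{example}

\begin{example}
Theorem \ref{teo:W} needs some growth assumption even for $\p(t)=t$. Let $d=1$, $x_0=0$ and
$$L(t,x,u):=\left(e^{\sqrt{1+t}}-3\right)(x^2+u^2).$$
If $J(x,T)$ does not tend to $+\infty$, then $\int_0^\infty e^{\sqrt t}(x^2+(D^\a x)^2)\,dt<\infty$. In that case $\rho(R)\leq Ce^{-\sqrt R/2}$ in Theorem \ref{teo:unique}, and so $x\equiv0$. Hence $x^*\equiv0$ is overtaking minimal, while $\partial_{33}^2L=2(e-3)<0$ at $t=0$.
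\end{example}

\begin{example}
Let $\p(t)=t$, $d=1$ and $x_0=1$, and consider
$$J_1(x,T):=\int_0^T\left[x^2+(D^\a x)^2\right]dt,\qquad J_2(x,T):=\int_0^T\left[x^2+(D^\a x-1)^2\right]dt.$$
In both cases $\bar x=0$, and the momentum is $0$ for $J_1$ and $-2$ for $J_2$. By Theorem \ref{teo:exist}, $J_1$ has a weakly minimal curve if and only if $\a\geq1/4$. The functional $J_2$ has a weakly minimal curve if and only if $\a\geq1/2$, and an overtaking minimal curve if and only if $\a>1/2$. For $\a=1$, by contrast, the two integrands differ only by a constant and a total derivative.

By \eqref{asym}, $\partial_3L$ does not vanish identically along any of these minimal curves. They satisfy \eqref{EL} and \eqref{EL2}, but none of them satisfies \eqref{old}.
\end{example}

\begin{thebibliography}{99}

\bibitem{AlmeidaN}
R. Almeida,
A Caputo fractional derivative of a function with respect to another function,
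Commun. Nonlinear Sci. Numer. Simul. 44 (2017), 460--481.

\bibitem{Almeida}
R. Almeida,
Optimality conditions for fractional variational problems with free terminal time,
arXiv:1702.00976 (2017).

\bibitem{AM}
R. Almeida and A. B. Malinowska,
Generalized transversality conditions in fractional calculus of variations,
Commun. Nonlinear Sci. Numer. Simul. 18 (2013), 443--452.

\bibitem{BB}
M. Bergounioux and L. Bourdin,
Pontryagin maximum principle for general Caputo fractional optimal control problems with Bolza cost and terminal constraints,
ESAIM Control Optim. Calc. Var. 26 (2020), Paper No. 35.

\bibitem{BF}
L. Bourdin and R. A. C. Ferreira,
Legendre's necessary condition for fractional Bolza functionals with mixed initial/final constraints,
arXiv:2005.05609 (2020).

\bibitem{Brock}
W. A. Brock,
On existence of weakly maximal programmes in a multi-sector economy,
Rev. Econom. Stud. 37 (1970), 275--280.

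\bibitem{BH}
W. A. Brock and A. Haurie,
On existence of overtaking optimal trajectories over an infinite time horizon,
Math. Oper. Res. 1 (1976), 337--346.

\bibitem{CHL}
D. A. Carlson, A. B. Haurie and A. Leizarowitz,
Infinite Horizon Optimal Control: Deterministic and Stochastic Systems,
2nd ed., Springer, Berlin, 1991.

\bibitem{GKMR}
R. Gorenflo, A. A. Kilbas, F. Mainardi and S. V. Rogosin,
Mittag-Leffler Functions, Related Topics and Applications,
Springer, Heidelberg, 2014.

\bibitem{Halkin}
H. Halkin,
Necessary conditions for optimal control problems with infinite horizons,
Econometrica 42 (1974), 267--272.

\bibitem{Hamaguchi}
Y. Hamaguchi,
Infinite horizon backward stochastic Volterra integral equations and discounted control problems,
ESAIM Control Optim. Calc. Var. 27 (2021), Paper No. 101.

\bibitem{Koosis}
P. Koosis,
The Logarithmic Integral I,
Cambridge Univ. Press, Cambridge, 1988.

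\bibitem{Lazo}
M. J. Lazo and D. F. M. Torres,
The Legendre condition of the fractional calculus of variations,
Optimization 63 (2014), 1157--1165.

\bibitem{LinLiu}
Y.-H. Lin and H. Liu,
Sharp entanglement and decay thresholds for fractional elliptic operators,
arXiv:2611.34585 (2026).

\bibitem{Ransford}
T. Ransford,
Potential Theory in the Complex Plane,
Cambridge Univ. Press, Cambridge, 1995.

\bibitem{RW}
A. R\"uland and J.-N. Wang,
On the fractional Landis conjecture,
arXiv:1809.04480 (2018).

\bibitem{Samko}
S. G. Samko, A. A. Kilbas and O. I. Marichev,
Fractional Integrals and Derivatives,
Gordon and Breach, Yverdon, 1993.

\bibitem{Yusubov}
Sh. Sh. Yusubov, Sh. Sh. Yusubov and E. N. Mahmudov,
The Euler--Lagrange and Legendre necessary conditions for fractional calculus of variations,
arXiv:2506.06736 (2025).

\end{thebibliography}
\end{document}
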